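# The Exact Region of Local & Global Disparity in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how far local and global group fairness can diverge in federated learning (FL). Hamman and Dutta (2024) showed that a locally fair model is globally unfair when its *Redundant Disparity* is positive, and that a globally fair model is locally unfair when its *Masked Disparity* is positive. These conditions depend on the trained model and do not say how large either effect can be. We characterize all attainable pairs of Global and Local Disparity for a binary sensitive attribute, with any client distribution and any number of output classes. One boundary of this region is governed by threshold models, which need only two thresholds for binary classifiers. With three or more classes, the other boundary is governed by a two-parameter family of masking models, and the worst Local Disparity of a globally fair model has a closed form. With two classes, we describe the extremal classifiers, prove that exact evaluation of this second boundary is NP-hard, and approximate the whole region in polynomial time.

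## 1 Introduction

In *federated learning*, several clients, such as banks or hospitals, train a common model without pooling their records. The model's fairness toward demographic groups can be audited on the combined population (*global fairness*) or within each client (*local fairness*). The two audits can disagree, so an auditor who runs only one needs to know what it guarantees about the other.

Let $Z$ be the sensitive attribute, $S$ the client and $\hat Y$ the prediction. Hamman and Dutta (2024) measure Global Disparity by $G=I(Z;\hat Y)$ and Local Disparity by $L=I(Z;\hat Y|S)$. Using partial information decomposition (PID), they write $G=\mathrm{Uni}+\mathrm{Red}$ and $L=\mathrm{Uni}+\mathrm{Syn}$. Their Theorems 1–3 identify $\mathrm{Red}$ and $\mathrm{Syn}$ as the obstacles to transferring exact fairness from one level to the other. They leave open which values these terms can take in a given federation, and what can be guaranteed under approximate fairness.

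We answer both questions in terms of the law of $(Z,S)$, which is known before training. A model with $m$ classes can have $(G,L)=(g,\ell)$ if and only if
$$0\le g\le H(Z),\qquad 0\le \ell\le \Lambda_m(g),\qquad g\le \ell+\rho_m(\ell),$$
and we determine the functions $\rho_m$ and $\Lambda_m$. The contributions are these.

- **From local to global fairness.** Every model is dominated by a threshold model with no more Unique Disparity, no less Redundant Disparity and no Masked Disparity. This gives $\rho_m$ as a maximum over at most $2m-2$ numbers, however many clients there are (Theorem 1).
- **From global to local fairness.** For all $m\ge3$, the function $\Lambda_m$ is the same and is an optimization over two numbers (Theorem 2). In particular,
$$\max_{G=0}L=H(Z|S)-H(Z)\max_s\big(\Pr(S{=}s|Z{=}0)+\Pr(S{=}s|Z{=}1)-1\big)_+ .$$
- **The whole region.** Every point between the two boundaries is attained (Theorem 3). No further inequality between $G$ and $L$ follows from the client distribution.
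- **Binary classifiers.** We describe the classifiers that attain $\Lambda_2$ and determine it to within the weight of one client. Exact evaluation is NP-hard, but the region can be approximated in polynomial time (Theorem 4).

**Related Works.** Wang et al. (2023) bound the global statistical parity gap by the largest local gap plus a heterogeneity coefficient. Proposition 2 gives the optimal bound of that kind. Duan et al. (2025) and Zhang et al. (2025a,b) study the most accurate classifier when both fairness constraints are imposed. Our question is what one constraint implies about the other.

Without a limit on the number of classes, our region is a projection of the mutual information region of Li and El Gamal (2017); see also Matveev and Romashchenko (2026). That region is defined as a union over all auxiliary channels, and Yu (2023) evaluates it for doubly symmetric binary sources. Li and El Gamal give the outer bounds $G\le L+I(Z;S)$ and $L\le H(Z|S)$. They also introduce $\max_{G=0}L$, under the name *asymmetric private interaction information*, and determine when it vanishes. Cavounidis et al. (2025), studying perfect secrecy, determine when it equals $H(Z|S)$. For binary $Z$, we find its value in all cases and extend it to every $G>0$.

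The endpoint $L=0$ of Theorem 1 is the optimal quantizer structure of Kurkoski and Yagi (2014). Our proofs use the description of binary experiments by convex functions (Blackwell, 1953) and the secant construction of Chacon and Walsh (1976). The first step of the converse in Theorem 2 is a form of the functional representation argument used by Li and El Gamal.

## 2 Preliminaries

**Notations.** The sensitive attribute $Z\in\{0,1\}$ has $\pi_z=\Pr(Z=z)>0$. The client $S\in\{1,\dots,K\}$ has $p_s=\Pr(S=s)>0$. We write
$$\eta_s=\Pr(Z=1|S=s),\qquad P_z(s)=\Pr(S=s|Z=z).$$
Logarithms are in base 2 and $h$ is the binary entropy. For $u,v\ge0$, let
$$\varphi(u,v)=(u+v)\,h\!\left(\frac{u}{u+v}\right),\qquad \varphi(0,0)=0 .$$

An *$m$-class model*, for $m\ge2$, is a conditional law of $\hat Y\in\{0,\dots,m-1\}$ given $(Z,S)$. Every predictor induces one, including randomized and personalized predictors. A model is *segregating* if at each client the output laws of the two groups have disjoint supports. Such a model has the largest possible Local Disparity, $L=H(Z|S)$.

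**Background on Partial Information Decomposition.**

**Definition 1** (Bertschinger et al., 2014; Hamman and Dutta, 2024). Let $\Delta_p$ be the set of laws of $(Z,S,\hat Y)$ that agree with the given model on $(Z,S)$ and on $(Z,\hat Y)$. The Unique, Redundant and Masked Disparities are
$$\mathrm{Uni}=\min_{Q\in\Delta_p}I_Q(Z;\hat Y|S),\qquad \mathrm{Red}=G-\mathrm{Uni},\qquad \mathrm{Syn}=L-\mathrm{Uni}.$$

## 3 Main Results

The law of $(Z,S)$ is fixed throughout.

**Definition 2** (Disparity Region). $\mathcal R_m$ is the set of pairs $(G,L)$ of $m$-class models. For $0\le g\le H(Z)$, let $\Lambda_m(g)=\max\{\ell:(g,\ell)\in\mathcal R_m\}$.

The maximum exists because $G$ and $L$ are continuous on a compact convex set of models, which contains both the constant model and $\hat Y=Z$.

### 3.1 Partial Information Decomposition and Extremal Models

For a finite random variable $T$, define its *potential*
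$$u_T(x)=\mathbb E\big(x-\Pr(Z=1|T)\big)_+ .$$
Let $\omega$ be the measure $dx/(x(1-x)\ln2)$ on $(0,1)$.

**Proposition 1.** *Every model satisfies*
$$\mathrm{Uni}=\int(u_{\hat Y}-u_S)_+\,d\omega,\qquad \mathrm{Red}=I(Z;S)-\int(u_S-u_{\hat Y})_+\,d\omega .$$

This is an integral form of known facts about binary targets (Bertschinger and Rauh, 2014; Kolchinsky, 2022; Mages and Rohner, 2023). Appendix B includes a short proof. We now introduce the two families of models that govern the boundary of the region.

**Definition 3** (Threshold Models). Let $t$ be a list of $n\ge0$ intervals with
$$0\le a_1<b_1\le a_2<b_2\le\dots\le a_n<b_n\le1 .$$
Draw $S$. If $\eta_S\in(a_j,b_j)$ for some $j$, draw $V\in\{a_j,b_j\}$ with mean $\eta_S$. Otherwise set $V=\eta_S$. Then draw $Z\sim\mathrm{Bern}(V)$ and set $\hat Y=\#\{j:b_j\le V\}$.

The pair $(Z,S)$ has the prescribed law, so this defines a model with at most $n+1$ classes. Since $(S,\hat Y)$ determines $V$, its disparities are
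$$L(t)=H(Z|S)-\mathbb E\,h(V),\qquad G(t)=H(Z)-\mathbb E\,h\big(\mathbb E[V|\hat Y]\big).$$
With one interval $[a,b]$, clients with $\eta_s\le a$ reject everyone and clients with $\eta_s\ge b$ accept everyone. At every other client, group 1 makes up a fraction $a$ of those rejected and a fraction $b$ of those accepted.

The second family depends on the *dominance*
$$\kappa=\max_s\big(P_0(s)+P_1(s)-1\big)_+ .$$
The numbers $P_0(s)+P_1(s)$ sum to 2, so at most one exceeds 1. If $\kappa>0$, call that client $*$ and put
$$A=\pi_0P_0(*),\qquad B=\pi_1P_1(*),\qquad C=\pi_0-A,\qquad D=\pi_1-B .$$

**Definition 4** (Masking Models). Let $\kappa>0$ and $(x,y)\in[0,A]\times[0,B]$. At client $*$, give class 2 to probability mass $x$ of group 0 and mass $y$ of group 1, and give $\hat Y=Z$ to everyone else. At all other clients, give $\hat Y=1-Z$.

This model has $L=H(Z|S)-\varphi(x,y)$ and
$$G(x,y)=H(Z)-\varphi(x,y)-\varphi(A-x,D)-\varphi(C,B-y).$$
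The choice $(x,y)=(\kappa\pi_0,\kappa\pi_1)$ makes $\hat Y$ independent of $Z$.

### 3.2 Exact Limits on Trade-offs Between Local and Global Disparity

We begin with what a local audit guarantees globally. Define
$$\rho_m(\ell)=\sup\{G(t)-L(t):\ t\text{ has at most }m-1\text{ intervals},\ L(t)\le\ell\}.$$

**Theorem 1** (Global Disparity Under a Local Constraint). *Let $m\ge2$.*

1. *Threshold models have $\mathrm{Syn}=0$. For every $m$-class model, there is a threshold model $t$ with at most $m-1$ intervals such that $L(t)\le\mathrm{Uni}$ and $G(t)-L(t)\ge\mathrm{Red}$.*
2. *Every $m$-class model satisfies $G\le L+\rho_m(L)$.*
3. *For every $\ell\in[0,H(Z|S)]$, the supremum $\rho_m(\ell)$ is attained, and some $m$-class model has $L=\ell$ and $G=\ell+\rho_m(\ell)$.*

The proof (Appendix C) replaces each linear piece of $u_{\hat Y}$ by a secant of $u_S$, chosen so that neither integral in Proposition 1 increases.

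For the opposite direction, set $\delta\equiv0$ if $\kappa=0$. Otherwise set
$$\delta(g)=\min\{\varphi(x,y):\ (x,y)\in[0,A]\times[0,B],\ G(x,y)\le g\}.$$

**Theorem 2** (Local Disparity Under a Global Constraint). *Every model, with any number of classes, satisfies $L\le H(Z|S)-\delta(G)$. Three classes suffice for equality:*
$$\Lambda_m(g)=H(Z|S)-\delta(g)\qquad\text{for all } m\ge3,\ 0\le g\le H(Z).$$

For $m\ge3$, a global audit therefore restricts Local Disparity only when there is a dominant client. The region need not be convex, since mixing two models without merging their outputs requires extra classes. It nevertheless has no holes.

**Theorem 3** (Necessary and Sufficient Conditions). *For every client distribution and every $m\ge2$,*
$$\mathcal R_m=\{(g,\ell):\ 0\le g\le H(Z),\ \ 0\le\ell\le\Lambda_m(g),\ \ g\le\ell+\rho_m(\ell)\}.$$

The theorems of Hamman and Dutta concern the two axes of this region, on which $G=\mathrm{Red}$ and $L=\mathrm{Syn}$ respectively. The next corollary gives the exact extent of both.

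**Corollary 1** (Endpoints).

1. *The largest $G$ of a locally fair model is attained by sorting the clients by $\eta_s$, cutting them into at most $m$ blocks, and outputting the block. It is zero if and only if $Z$ and $S$ are independent.*
2. *If $\eta_S$ takes at most $m$ values, then $\rho_m\equiv I(Z;S)$.*
3. *For $m\ge3$, the largest $L$ of a globally fair model is $H(Z|S)-\kappa H(Z)$.*
4. *If $\kappa>0$, the smallest $G$ of a model with $L=H(Z|S)$ is $H(Z)-\varphi(A,D)-\varphi(C,B)$.*

For statistical parity gaps, the analogue of Theorem 1 is elementary. Let $\tau=\frac12\sum_s|P_1(s)-P_0(s)|$.

**Proposition 2.** *Among binary classifiers whose parity gap at client $s$ is at most $\varepsilon_s\in[0,1]$, the largest global parity gap is*
$$\tau+\sum_s\min\{P_0(s),P_1(s)\}\,\varepsilon_s .$$

With a common tolerance, this equals $\varepsilon+(1-\varepsilon)\tau$. The bound of Wang et al. (2023) is $\varepsilon+\beta$, where $\beta=\max_s|P_0(s)/P_1(s)-1|\ge2\tau$.

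**Remark 1** (Scope). The inequalities hold for every dataset and training method. Conversely, each point of $\mathcal R_m$ occurs for a perfectly accurate predictor on some dataset with the given law of $(Z,S)$: draw the true label from the corresponding model and let the features determine it. Fixed features may allow only part of the region.

### 3.3 Computing the Region for Binary Classifiers

Theorem 1 already gives $\rho_2$ in terms of two thresholds. The remaining boundary, $\Lambda_2$, is combinatorial.

**Theorem 4** (Binary Classifiers). *Let $0\le g\le H(Z)$.*

1. *$\Lambda_2(g)$ is attained by a classifier that randomizes each group at no more than one client.*
2. *$H(Z|S)-\max_s p_sh(\eta_s)\le\Lambda_2(g)\le H(Z|S)-\delta(g)$.*
3. *If $\kappa>0$, then $\Lambda_2(0)=H(Z|S)-\min\{\varphi(A,\kappa\pi_1),\varphi(\kappa\pi_0,B)\}$.*
4. *Deciding whether $\Lambda_2(0)=H(Z|S)$ is NP-hard, even when $Z$ is uniform and independent of $S$.*
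5. *A set within Hausdorff distance $\varepsilon$ of $\mathcal R_2$ can be computed with $\mathrm{poly}(K,1/\varepsilon)$ arithmetic operations and logarithms.*

The proof is in Appendix D. With a third class, the question in part 4 reduces to checking whether $\kappa=0$.

## 4 Numerical Demonstration

The following values come from evaluating the formulas above.

**Example 1** (Heterogeneous Clients). Take three clients of equal size with $\eta=(0.1,0.5,0.9)$, so that $I(Z;S)\approx0.354$. The outer bound $G\le L+I(Z;S)$ allows a locally fair binary classifier to have $G\approx0.354$. The true maximum is about $0.256$. The threshold model $[0.1,0.9]$ has $(G,L)\approx(0.531,0.177)$, and the outer bound is attained from that value of $L$ onward.

**Example 2** (A Dominant Client). Let $Z$ be uniform and independent of $S$, and let one client hold $3/4$ of the data. Then $\kappa=1/2$. A globally fair model can have $L$ up to about $0.393$ with two classes, and up to $0.5$ with three or more. Reaching $L=1$ requires $G\ge1-h(3/4)\approx0.189$. None of these values depends on how the remaining quarter is divided.

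## 5 Discussion

The two directions of transfer depend on different features of a federation. Local fairness limits Global Disparity through the spread of the proportions $\eta_s$. Global fairness limits Local Disparity only through large clients. If no client is dominant, a globally fair three-class model can separate the groups completely at every client. A globally fair binary classifier can always do so at all clients but one.

Like Hamman and Dutta, we assume a binary sensitive attribute. The proof of Theorem 1 relies on posteriors being one-dimensional, and we leave larger alphabets open. We also do not treat accuracy constraints.

## A Relevant Background

**Convexity.** With the law of $(Z,S)$ fixed, $G$ and $L$ are continuous convex functions of the model. This is the convexity of mutual information in the channel.

**The function $\varphi$.** For finite $T$,
$$H(Z|T)=\sum_i\varphi\big(\Pr(Z=0,T=i),\Pr(Z=1,T=i)\big).$$
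Gibbs' inequality, with the convention $0\cdot\infty=0$, gives
$$\varphi(u,v)=\min\Big\{u\log\tfrac1\mu+v\log\tfrac1\nu:\ \mu,\nu\ge0,\ \mu+\nu\le1\Big\}.\tag{1}$$
Hence $\varphi$ is concave, homogeneous of degree one, superadditive, and nondecreasing in each argument.

**Potentials.** Direct integration gives $h(v)=\int(\min\{x,v\}-xv)\,d\omega(x)$. Substituting $v=\Pr(Z=1|T)$ and averaging gives
$$H(Z|T)=\int\big(\pi_0x-u_T(x)\big)\,d\omega(x).\tag{2}$$
We also have
$$u_T(x)=\max_E\ \mathbb E\big[(x-Z)\mathbf 1\{T\in E\}\big],\tag{3}$$
where $E$ ranges over sets of values of $T$. Thus refining $T$ can only increase $u_T$, and $u_T(x)\ge(x-\pi_1)_+$.

Conversely, let $u$ be convex with finitely many linear pieces, equal to $0$ for $x\le0$ and to $x-\pi_1$ for $x\ge1$. Its slope jumps form the law of a variable $V\in[0,1]$ with mean $\pi_1$. Drawing $Z\sim\mathrm{Bern}(V)$ gives $u=u_V$. The number of values of $V$ is the number of kinks of $u$.

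**Martingale couplings** (Blackwell, 1953; Strassen, 1965). Suppose finitely supported real variables $X,V$ have equal means and $\mathbb E(x-X)_+\le\mathbb E(x-V)_+$ for all $x$. Then they can be coupled so that $\mathbb E[V|X]=X$.

## B Proofs for Section 3.1

**Proof of Proposition 1.** Let $u=\max\{u_S,u_{\hat Y}\}$. Every $Q\in\Delta_p$ has $u_{(S,\hat Y)}\ge u$ by (3). By (2), it follows that $I_Q(Z;\hat Y|S)\ge\int(u-u_S)\,d\omega$.

For the reverse inequality, let $V$ have potential $u$. Couple $V$ with $S$ so that $\mathbb E[V|S]=\eta_S$, and with $\hat Y$ so that $\mathbb E[V|\hat Y]=\Pr(Z=1|\hat Y)$. Given $V$, independently draw $S$ and $\hat Y$ from these couplings and $Z$ from $\mathrm{Bern}(V)$. The resulting law lies in $\Delta_p$ and has $H(Z|S,\hat Y)\ge H(Z|V)$. By (2), its Local Disparity is at most $\int(u-u_S)\,d\omega$.

This proves the first formula. The second follows from it and $G-I(Z;S)=\int(u_{\hat Y}-u_S)\,d\omega$. ∎

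**Lemma 1.** *For a threshold model, let $c_j$ be the affine function that agrees with $u_S$ at $a_j$ and $b_j$. Then $u_{\hat Y}\ge c_j$ everywhere, $\mathrm{Syn}=0$, and*
$$L(t)=\sum_j\int_{a_j}^{b_j}(c_j-u_S)\,d\omega .$$

*Proof.* We have $u_{(S,\hat Y)}(x)=\mathbb E(x-V)_+$. If $x\notin\bigcup_j(a_j,b_j)$, then $v\mapsto(x-v)_+$ is affine on every $[a_j,b_j]$, so $u_{(S,\hat Y)}(x)=u_S(x)$.

The variable $V$ has no mass in $(a_j,b_j)$. So for $x\in[a_j,b_j]$,
$$u_{(S,\hat Y)}(x)=\mathbb E[(x-V)\mathbf 1\{V\le a_j\}]=\mathbb E[(x-Z)\mathbf 1\{\hat Y<j\}].$$
The last expression is affine in $x$ and agrees with $u_S$ at both endpoints, so it is $c_j$. By (3), $c_j\le u_{\hat Y}$ everywhere.

Since $u_{(S,\hat Y)}$ dominates both $u_S$ and $u_{\hat Y}$, we conclude that $u_{(S,\hat Y)}=\max\{u_S,u_{\hat Y}\}$. Equation (2) gives the formula for $L(t)$, and Proposition 1 gives $L(t)=\mathrm{Uni}$. ∎

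## C Proofs for Section 3.2

### C.1 Proof of Theorem 1

**Part 1.** Lemma 1 gives the first claim. Now take any $m$-class model, and let $x_0<\dots<x_n$ be the values of $\Pr(Z=1|\hat Y)$, so $n\le m-1$. On $I_j=[x_{j-1},x_j]$, the potential $u_{\hat Y}$ equals an affine function $l_j$. Outside $[x_0,x_n]$, it equals $(x-\pi_1)_+$.

For each $j$, we choose $a_j<b_j$ in $I_j$ so that the secant $c_j$ satisfies
$$\int_{a_j}^{b_j}(c_j-u_S)\,d\omega\le\int_{I_j}(l_j-u_S)_+\,d\omega,\tag{4}$$
$$\int_{I_j}(u_S-c_j)_+\,d\omega\le\int_{I_j}(u_S-l_j)_+\,d\omega.\tag{5}$$

*Case 1: $l_j>u_S$ somewhere on $I_j$.* Since $l_j-u_S$ is concave and continuous, the set $\{x\in I_j:l_j(x)\ge u_S(x)\}$ is a nondegenerate closed interval. Take it as $[a_j,b_j]$. The affine function $l_j-c_j$ is nonnegative at both endpoints, which gives (4).

If $a_j>x_{j-1}$, then $l_j-c_j$ vanishes at $a_j$. It is nonnegative at $b_j$, so $c_j\ge l_j$ to the left of $a_j$. Likewise, if $b_j<x_j$, then $c_j\ge l_j$ to the right of $b_j$. On $[a_j,b_j]$, convexity gives $u_S\le c_j$. Thus the integrands in (5) are ordered pointwise.

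*Case 2: $l_j\le u_S$ on all of $I_j$.* We will choose a point $\xi\in I_j$. Let $[a_j,b_j]\subseteq I_j$ be a nondegenerate interval that contains $\xi$ and on which $u_S$ is affine. Both sides of (4) then vanish. Also $c_j\le u_S$ everywhere, so (5) reduces to $\int_{I_j}(c_j-l_j)\,d\omega\ge0$.

- If $I_j\subset(0,1)$, let $\xi$ be the barycenter of $I_j$ under $\omega$. The integral equals $\omega(I_j)\,(u_S(\xi)-l_j(\xi))\ge0$.
- If $0\in I_j$, let $\xi=0$. All potentials vanish at $0$, so $c_j-l_j$ vanishes there. It is nonnegative at $b_j$, and hence on $I_j$.
- Otherwise $1\in I_j$. Let $\xi=1$ and argue in the same way, since all potentials equal $\pi_0$ at $1$.

Let $\hat Y'$ be the threshold model with these intervals. Summing (4) and using Lemma 1 gives $L(t)\le\mathrm{Uni}$. We also have $u_{\hat Y'}\ge c_j$ for all $j$, and $u_{\hat Y'}(x)\ge(x-\pi_1)_+$. Summing (5) therefore gives
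$$\int(u_S-u_{\hat Y'})_+\,d\omega\le\int(u_S-u_{\hat Y})_+\,d\omega .$$
By Proposition 1, the Redundant Disparity of $\hat Y'$ is at least that of $\hat Y$. It equals $G(t)-L(t)$ because $\hat Y'$ has $\mathrm{Syn}=0$.

**Part 2.** By part 1 and $\mathrm{Uni}\le L$, we have $\mathrm{Red}\le\rho_m(L)$. Hence $G=\mathrm{Uni}+\mathrm{Red}\le L+\rho_m(L)$.

**Part 3.** By compactness, $G-L$ has a maximum over $m$-class models with $L\le\ell$. Since $G-L\le\mathrm{Red}$, part 1 shows that a threshold model $t$ attains it. So the maximum is $\rho_m(\ell)$.

Write the potential of this model's output as $\max\{0,x-\pi_1,l_1,\dots,l_n\}$ with $1\le n\le m-1$. Here the $l_j$ are its interior affine pieces, and we take $l_1=0$ if there are none. For $\theta\in[0,1]$, let
$$u^\theta(x)=\max\Big\{0,\ x-\pi_1,\ \max_j\big[(1-\theta)l_j(x)+\theta\pi_0x\big]\Big\}.$$
Each bracketed line has slope in $[0,1]$, is at most $0$ at $x=0$, and is at most $\pi_0$ at $x=1$. So $u^\theta$ is a potential with at most $n+1\le m$ kinks. It defines a joint law of $Z$ and an $m$-valued output. Since $l_j(x)\le\pi_0x$ on $[0,1]$, we have $u^\theta\ge u^0$.

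The integral $\int(u^\theta-u_S)_+\,d\omega$ is continuous in $\theta$, because its integrand is dominated by the integrable function $\pi_0x-u_S(x)$. It equals $L(t)\le\ell$ at $\theta=0$ and $H(Z|S)\ge\ell$ at $\theta=1$. Choose $\theta$ at which it equals $\ell$, and couple the output with $S$ by a minimizer in Definition 1.

The resulting model has $L=\mathrm{Uni}=\ell$. Since $u^\theta\ge u^0$, Proposition 1 gives $\mathrm{Red}\ge\rho_m(\ell)$. Together with part 2, this gives $G=\ell+\rho_m(\ell)$. ∎

### C.2 Proof of Theorem 2

**Converse.** We must show that $H(Z|S,\hat Y)\ge\delta(G)$. We may assume $\kappa>0$, so that $AB-CD=\pi_0\pi_1\kappa>0$. Put
$$N(x,y)=\varphi(A-x,D)+\varphi(C,B-y).$$
This is nonincreasing in both arguments, and $G(x,y)=H(Z)-\varphi(x,y)-N(x,y)$.

*Step 1: reduce to four vectors.* Let $(u_i,v_i)$ be the masses of groups 0 and 1 in class $i$. Let $\alpha_i,\beta_i\in[0,1]$ be the fractions of these masses that lie at client $*$, chosen arbitrarily when the mass is zero. Split the vector $(u_i,v_i)$ into four proportional parts with weights
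$$\alpha_i\beta_i,\qquad \alpha_i(1-\beta_i),\qquad (1-\alpha_i)\beta_i,\qquad (1-\alpha_i)(1-\beta_i).$$
Sum each part over $i$. Since $\sum_i\alpha_iu_i=A$ and $\sum_i\beta_iv_i=B$, the four sums are nonnegative vectors of the form
$$(x,y),\qquad(A-x,D-f),\qquad(C-e,B-y),\qquad(e,f).$$
Let
$$R=\sum_i\alpha_i\beta_i\,\varphi(u_i,v_i),\qquad N'=\varphi(A-x,D-f)+\varphi(C-e,B-y)+\varphi(e,f).$$
Monotonicity and superadditivity of $\varphi$ give
$$R\le\sum_i\varphi(\alpha_iu_i,\beta_iv_i)\le H(Z|S,\hat Y),\qquad H(Z|\hat Y)\le R+N'\le\varphi(x,y)+N'.\tag{6}$$

*Step 2: remove the fourth vector.* We find $(x',y')\in[0,A]\times[0,B]$ with
$$N(x',y')\ge N',\qquad\varphi(x',y')+N(x',y')\ge\varphi(x,y)+N'.\tag{7}$$

First suppose $(A-x)(B-y)>CD$. Put $\mu=\frac{A-x}{A-x+D}$ and $\nu=\frac{B-y}{B-y+C}$. Then $(1-\mu)+(1-\nu)<1$, so (1) gives
$$\begin{aligned}
\varphi(A-x,D-f)&\le(A-x)\log\tfrac1\mu+(D-f)\log\tfrac1{1-\mu},\\
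\varphi(C-e,B-y)&\le(C-e)\log\tfrac1{1-\nu}+(B-y)\log\tfrac1\nu,\\
\varphi(e,f)&\le e\log\tfrac1{1-\nu}+f\log\tfrac1{1-\mu}.
\end{aligned}$$
The right sides add up to $N(x,y)$, so $(x',y')=(x,y)$ satisfies (7).

Now suppose $(A-x)(B-y)\le CD$. Since $AB>CD$, some $\theta\in(0,1]$ has $(A-\theta x)(B-\theta y)=CD$. The vectors $(A-\theta x,D)$ and $(C,B-\theta y)$ then lie on a common ray. Therefore
$$\begin{aligned}
N(\theta x,\theta y)&=\varphi(\pi_0-\theta x,\pi_1-\theta y)\\
&\ge(1-\theta)\varphi(x,y)+\varphi(\pi_0-x,\pi_1-y)\\
&\ge(1-\theta)\varphi(x,y)+N'.
\end{aligned}$$
So $(x',y')=(\theta x,\theta y)$ satisfies (7).

*Step 3: rescale.* By (6) and (7), $G(x',y')\le G$. If $G(0,0)\le G$, then $\delta(G)=0$ and we are done. Otherwise some $\lambda\in(0,1]$ has $G(\lambda x',\lambda y')=G$. Then
$$\delta(G)\le\varphi(\lambda x',\lambda y')=H(Z|\hat Y)-N(\lambda x',\lambda y')\le H(Z|\hat Y)-N'\le R\le H(Z|S,\hat Y).$$

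**Achievability when $\delta(g)>0$.** A minimizer $(x,y)$ has $G(x,y)=g$. Otherwise, scaling it down slightly would keep it feasible and decrease $\varphi$. Its masking model attains the bound.

**Achievability when $\delta(g)=0$.** We first find a segregating three-class model with $G\le g$.

If $\kappa>0$, a minimizer has $\varphi(x,y)=0$, and so $G(0,0)\le G(x,y)\le g$. The masking model $(0,0)$ is segregating.

If $\kappa=0$, give client $s$ the weight $P_0(s)+P_1(s)\le1$. Let $E_0$ be the longest initial segment of clients with total weight at most 1. Let $E_1$ consist of the next client, and let $E_2$ contain the rest. The weights sum to 2, so each block has weight at most 1.

There is a nonnegative $3\times3$ matrix $w$ with zero diagonal, row sums $P_0(E_i)$ and column sums $P_1(E_k)$. By the weighted form of Hall's theorem, it suffices that each set of columns has mass at most that of the rows it may use. Two or more columns may use all rows. For a single column, the condition is $P_1(E_k)\le1-P_0(E_k)$, which holds.

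In block $E_k$, give class $k$ to group 0. Give class $i$ to group 1 with probability $w_{ik}/P_1(E_k)$, or any class other than $k$ if $P_1(E_k)=0$. This model is segregating. Both groups receive class $i$ with overall probability $P_0(E_i)$, so $G=0$.

It remains to reach $G=g$ exactly. The segregating three-class models form a path-connected set. To see this, work at one client at a time and contract the two output laws to point masses on distinct classes. Either point mass can then be moved continuously to the unused class. These moves connect all six ordered pairs:
$$(0,1),\ (0,2),\ (1,2),\ (1,0),\ (2,0),\ (2,1).$$
The set contains $\hat Y=Z$, which has $G=H(Z)$. By continuity it contains a model with $G=g$, and that model has $L=H(Z|S)$. ∎

### C.3 Proof of Theorem 3

**Lemma 2.** *For each $g\in[0,H(Z)]$, the set $\{\ell:(g,\ell)\in\mathcal R_m\}$ is an interval.*

*Proof.* The models with $G=0$ form a convex set, so assume $g>0$. Take a model with $G=g$. Let $W$ be its channel from $Z$ to $\hat Y$, viewed as a model that ignores $S$. Along the segment from the original model to $W$, we have $G=g$.

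Next, join $W$ to a vertex of the polytope of channels by a path $W_r$, $0\le r\le1$, along which $G\ge g$. If the current point is not a vertex, it is interior to a maximal segment of the polytope. By convexity, $G$ is nondecreasing from that point in at least one direction. Follow that direction to a face of lower dimension, and repeat. The final vertex is a deterministic channel, and it is injective because $G>0$.

Let $U$ be the model with uniformly random output. The function $\theta\mapsto G(\theta W_r+(1-\theta)U)$ is convex, nonnegative and zero at $0$. It is therefore strictly increasing wherever it is positive, and it equals $g$ at a unique $\theta(r)\in(0,1]$. Uniqueness and compactness make $\theta(r)$ continuous, and $\theta(0)=1$.

We obtain a path of models with $G=g$ that starts at the original model. Up to relabeling classes, its endpoint does not depend on the original model. So every attained value of $L$ is joined to one fixed value by an interval of attained values. ∎

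The inclusion "$\subseteq$" in Theorem 3 follows from Theorem 1 and the definition of $\Lambda_m$.

Conversely, let $(g,\ell)$ satisfy the stated inequalities. Theorem 1 gives a model with $L=\ell$ and $G\ge g$. Mixing it with $U$ gives a model with $G=g$ and, by convexity, $L\le\ell$. Another model has $G=g$ and $L=\Lambda_m(g)\ge\ell$. Lemma 2 now gives $(g,\ell)\in\mathcal R_m$. ∎

### C.4 Proofs of Corollary 1 and Proposition 2

**Corollary 1.**

1. By strict concavity of $h$, we have $L(t)=0$ exactly when no $\eta_s$ lies in an open interval of $t$. Such a model outputs a block of sorted clients. If $\eta_S$ is not constant, a cut between two distinct values gives $G>0$. If it is constant, then $G\le L+I(Z;S)=0$.
2. Outputting the rank of $\eta_S$ gives $L=0$ and $G=I(Z;S)$. Proposition 1 gives $\rho_m\le I(Z;S)$.
3. The case $\kappa=0$ is immediate from Theorem 2. If $\kappa>0$, then $G(x,y)=0$ requires $x/\pi_0=y/\pi_1$ and $P_0(*)-x/\pi_0=1-P_1(*)$. Hence $(x,y)=(\kappa\pi_0,\kappa\pi_1)$ and $\delta(0)=\kappa H(Z)$.
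4. As shown in C.2, $\delta(g)=0$ implies $g\ge G(0,0)$. The masking model $(0,0)$ attains this value and uses only two classes. ∎

**Proposition 2.** Let $q_{zs}=\Pr(\hat Y=1|Z=z,S=s)$ and $w_s=\min\{P_0(s),P_1(s)\}$. Then
$$\begin{aligned}
P_1(s)q_{1s}-P_0(s)q_{0s}&=w_s(q_{1s}-q_{0s})+(P_1(s)-w_s)q_{1s}-(P_0(s)-w_s)q_{0s}\\
&\le w_s\varepsilon_s+(P_1(s)-P_0(s))_+ .
\end{aligned}$$
Summing over $s$ bounds the signed global gap, and exchanging the labels bounds its negative. For equality, take $(q_{0s},q_{1s})=(1-\varepsilon_s,1)$ when $P_1(s)\ge P_0(s)$, and $(0,\varepsilon_s)$ otherwise. ∎

## D Proofs for Section 3.3

We prove Theorem 4. Keep the notation $q_{zs}$ and let $r_z=\sum_sP_z(s)q_{zs}$. The Global Disparity depends only on $(r_0,r_1)$.

**Part 1.** Fix the rates $(r_0,r_1)$ of an optimal classifier. The classifiers with these rates form the product of the two polytopes
$$\Big\{q_{z\cdot}\in[0,1]^K:\ \sum_sP_z(s)q_{zs}=r_z\Big\},\qquad z=0,1.$$
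The convex function $L$ is maximized at a vertex of this product. A vertex of either factor has at most one coordinate outside $\{0,1\}$.

**Part 2.** The upper bound is Theorem 2. For the lower bound, deform $\hat Y=Z$ continuously into $\hat Y=1-Z$, one client at a time. The gap $r_1-r_0$ moves from $1$ to $-1$, so $G$ takes every value in $[0,H(Z)]$. At each moment, only the client $s$ being changed contributes to $H(Z|S,\hat Y)$. Its contribution is at most $p_sh(\eta_s)$.

**Part 3.** Write $P_z=P_z(*)$, $\alpha=P_0q_{0*}$ and $\beta=P_1q_{1*}$. The other clients can restore $r_0=r_1$ exactly when
$$-(1-P_1)\le\beta-\alpha\le1-P_0 .$$
Client $*$ contributes the following concave function to $H(Z|S,\hat Y)$:
$$\varphi(\pi_0\alpha,\pi_1\beta)+\varphi(A-\pi_0\alpha,\,B-\pi_1\beta).$$
Its minimum over the feasible part of $[0,P_0]\times[0,P_1]$ is attained at a vertex. The vertices and their values are:

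| Vertices $(\alpha,\beta)$ | Value |
|---|---|
| $(0,0)$ and $(P_0,P_1)$ | $\varphi(A,B)$ |
| $(0,1-P_0)$ and $(P_0,\kappa)$ | $\varphi(A,\kappa\pi_1)$ |
| $(\kappa,P_1)$ and $(1-P_1,0)$ | $\varphi(\kappa\pi_0,B)$ |

The first value is the largest, since $\kappa\le\min\{P_0,P_1\}$. At the other four vertices, $\beta-\alpha$ is at an end of its range. Parity is then restored by using $\hat Y=1-Z$ at all other clients, or $\hat Y=Z$ at all other clients. These clients contribute zero, so the lower bound on $H(Z|S,\hat Y)$ is attained.

**Part 4.** We reduce from the NP-complete problem Partition (Karp, 1972): given positive integers $n_1,\dots,n_K$, decide whether some subset has half their total. Let $Z$ be uniform and independent of $S$, with $p_s\propto n_s$.

A binary classifier has $L=H(Z|S)$ exactly when it equals $Z$ on some set $E$ of clients and $1-Z$ on the rest. Its rates are $r_1=\Pr(S\in E)$ and $r_0=1-r_1$. So it has $G=0$ exactly when $E$ solves the Partition instance.

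**Part 5.** The triple $(r_0,r_1,L)$ is a sum of one term per client:
$$(r_0,r_1,L)=\sum_s\big(P_0(s)q_{0s},\ P_1(s)q_{1s},\ p_sI(Z;\hat Y|S=s)\big).$$
Restrict each $q_{zs}$ to multiples of $1/n$, and round each coordinate of each summand down to a multiple of $1/(nK)$. All partial sums lie in a grid of $(nK+1)^3$ points. The attainable sums can therefore be listed client by client in $\mathrm{poly}(n,K)$ operations. For each sum, output $(G(r_0,r_1),L)$.

Changing the entries of a $2\times2$ probability table by $O(1/n)$ changes its mutual information by $O(\log n/n)$, with an absolute constant. So each of the two roundings moves $(G,L)$ by $O(\log n/n)$. Every classifier is within this distance of an output point, and every output point is within this distance of a classifier. Taking $n$ of order $\varepsilon^{-2}$ completes the proof. ∎
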